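# Half a Step: The Exact Tail-Risk Guarantee of CVaR Budgets in Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail-risk-aware Monte Carlo Tree Search (MCTS) passes a budget down the tree and charges each action its Conditional Value-at-Risk (CVaR). Since CVaR is not time consistent, a policy can respect this budget on every path and still violate the CVaR constraint at the root. This paper determines how large the violation can be. We first show that, for step costs in $[0,1]$, it is at most $1/2$ for every horizon $H$ and every level $\alpha$, and that $1/2$ is optimal for every $\alpha$. For the larger class of rules that give different budgets to different children, we compute the exact worst case at every budget. It is governed by the waiting time of an M/D/1 queue. Second, we show that estimated charges need no Wasserstein margin at individual nodes. With $N\ge H/(\alpha(1-\alpha))$ samples per edge, one reserve of $\frac12+\tilde{\mathcal O}\big(\sqrt{H/(\alpha(1-\alpha)N)}\big)$ at the root gives PAC safety for all policies at once. A lower bound shows that the second term is optimal up to logarithms.

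## 1 Introduction

MCTS [1] builds its decision one node at a time, so its safety checks are naturally local. The constraint that matters is global: the total cost $C_H$ should satisfy $\mathrm{CVaR}_\alpha(C_H)\le\tau$. The CVaR-MCTS algorithm of Zhang, Ghosh and Lan [2] links the two through a residual budget. The root receives $\tau$, and each action reduces the budget by its estimated CVaR. Their second algorithm, W-MCTS, adds a Wasserstein margin to every estimate.

The safety theorems in [2] pass from an empirical CVaR to a true one. They do not say what the budget recursion itself certifies. It is known that local CVaR checks need not imply a global one [3, 4], but these results leave the size of the gap open. The immediate bound is $\mathrm{CVaR}_\alpha(C_H)\le\tau/(1-\alpha)$, which is ten times the budget at $\alpha=0.9$. We therefore ask: *If a policy never overdraws its CVaR budget, how unsafe can it be?*

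The difficulty is adaptivity. A policy can keep taking small risks while it is lucky, and switch to spending its budget on certain costs once it is unlucky. This pushes losses into the tail, and a deep tree offers many chances to do it.

**First**, we prove that these chances do not add up. Every such policy satisfies
$$\mathrm{CVaR}_\alpha(C_H)\le\tau+\tfrac12 ,$$
and for no $\alpha\in(0,1)$ can the constant be lowered. If children may receive different budgets, as in nested CVaR backups, then under a unit bound on the one-step range the exact worst case is
$$\tau+\frac{\alpha}{1-\alpha}\,\mathbb E\min(M,\tau).$$
Here $M$ is the stationary waiting time of an M/D/1 queue with load $1-\alpha$. We also solve the case where the nodes use a different level from the root.

**Second**, we use the two-level result to handle estimation. An empirical CVaR at level $\alpha$ nearly bounds the true CVaR at a slightly lower level, and the change of level is paid for only once. The statistical cost is then of order $\sqrt{H/((1-\alpha)N)}$, whereas the margins of W-MCTS sum to order $H/((1-\alpha)\sqrt N)$ along a path.

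In summary, the budget rule becomes safe once a single reserve is withheld at the root. We determine (i) the part of the reserve caused by time inconsistency, exactly, and (ii) the part caused by sampling, up to logarithms.

## 2 Background

**Constrained and risk-aware MCTS.** Tree search under expected-cost constraints is studied in [5, 6]. There the tower property makes budget passing exact. Static CVaR can be handled by augmenting the state with the accumulated cost [7], while a popular decomposition over risk levels is suboptimal [8]. Recent planners optimize nested CVaR [9, 10] or the expected sum of per-step CVaRs under a belief [11]. The authors of [11] list as a limitation that their objective does not directly control the tail of the cumulative cost. We give such control when step costs are observed.

**Static and nested CVaR.** Artzner et al. [3] showed that a position can be CVaR-acceptable in every state tomorrow and unacceptable today. The closest work is that of Iancu, Petrik and Subramanian [4]. They show that nested CVaR is neither an upper nor a lower bound for static CVaR, and they study multiplicative comparison factors on a given tree. Xin and Shapiro [12] bound nested CVaR by static CVaR at level $1-(1-\alpha)^H$; see also [13]. Safety needs the opposite direction. We know of no earlier sharp, horizon-free additive bound in that direction.

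**Adapted sums.** Our proofs use the supermartingale method of Dubins and Savage [14] and Hoeffding's chord bound [15]. Our potential is a finite-budget version of the value function that Darling, Liggett and Taylor [16] found for stopping a random walk. Related sharp inequalities constrain drift against variation [17] or bound the sum of conditional means [18]; the latter also proves sharpness through strategies with many small steps. Our constraint is on conditional CVaRs.

## 3 Preliminaries

**Episodes.** An environment and a policy generate a filtration $(\mathcal F_t)_{t=0}^H$ on a standard Borel space. The field $\mathcal F_{t-1}$ contains everything known once the $t$-th action has been chosen. The cost $c_t\in[0,1]$ is $\mathcal F_t$-measurable, and $C_t=c_1+\dots+c_t$. Policies may be randomized and history dependent. In particular, $\mathcal F_0$ may contain a coin that selects among several policies. With several constraints, all upper bounds apply to each cost separately.

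**CVaR.** Write $\beta=1-\alpha$. We use the formula [19]
$$\mathrm{CVaR}_\alpha(Z)=\min_{v\in\mathbb R}\Big\{v+\frac1\beta\,\mathbb E(Z-v)^+\Big\},\tag{1}$$
whose minimum is attained at $\mathrm{VaR}_\alpha(Z)$. CVaR is monotone, translation equivariant, positively homogeneous and subadditive. It is at least $\mathbb E[Z\mid A]$ for every event $A$ of probability $\beta$. Conditional CVaR means the CVaR of the conditional law.

The root constraint has level $\alpha\in(0,1)$. The nodes use a level $\alpha'\in(0,1)$, and $\rho=1-\alpha'$. The setting of [2] is $\alpha'=\alpha$.

**The M/D/1 waiting time.** Let $U_1,U_2,\dots$ be uniform on $[0,1]$ and let $\Pr(K=k)=(1-\rho)\rho^k$ for $k\ge0$, all independent. Define
$$M=U_1+\dots+U_K,\qquad \mathbb EM=\frac{\rho}{2\alpha'} .$$
By the Pollaczek–Khinchine formula [20], $M$ is the stationary waiting time of a queue with Poisson arrivals of rate $\rho$ and unit service times. The proofs, which are in the appendix, use only the definition.

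### 3.1 Budgets with Known Costs

CVaR-MCTS steers towards budget feasibility with Lagrange multipliers. We analyze the feasibility condition itself, so the results do not depend on the selection rule.

**Definition 1 (Stagewise certificate).** The charge at step $t$ is $q_t=\mathrm{CVaR}_{\alpha'}(c_t\mid\mathcal F_{t-1})$. A policy has a *stagewise certificate* with budget $\tau$ if $\sum_{t=1}^Hq_t\le\tau$ almost surely.

The charge in [2] can also be read as the CVaR of the remaining cost. That charge is at least $q_t$, so our upper bounds for known costs cover it too. The lower bounds concern one-step charges.

**Theorem 1 (Half-Step Safety).** *Let $\kappa=\mathrm{CVaR}_\alpha(M)-\mathbb EM$. Every policy satisfies*
$$\mathrm{CVaR}_\alpha(C_H)\le\mathrm{CVaR}_\alpha\Big(\sum_{t=1}^Hq_t\Big)+\kappa .$$
*Moreover,*
$$\kappa\le\frac12\cdot\frac{\alpha(1-\alpha')}{\alpha'(1-\alpha)},\tag{2}$$
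*with equality if $\alpha'\ge\alpha$. In particular, when $\alpha'=\alpha$, a stagewise certificate implies $\mathrm{CVaR}_\alpha(C_H)\le\tau+\frac12$.*

Starting the root at $\tau-\frac12$ therefore restores the constraint. Raising the local level shrinks the reserve by the odds ratio in (2).

Lowering the local level can make the certificate much less conservative. Suppose the conditional mean costs sum to at most $\mu$ on every path, so the charges sum to at most $\mu/(1-\alpha')$. Lundberg's inequality [20] states that $\Pr(M>x)\le e^{-\lambda x}$ whenever $\lambda>0$ and $\rho\,\mathbb Ee^{\lambda U_1}\le1$. Taking $\lambda=\alpha'$ gives $\kappa\le\ell/\alpha'$, where $\ell=1+\ln(1/\beta)$. For the best $\alpha'$, charges and reserve total at most $(\sqrt\mu+\sqrt\ell)^2$.

Next we let the budget passed to a child depend on the child.

**Definition 2 (Branching certificate).** A *branching certificate* with budget $\tau$ is an adapted process $B_t\ge0$ with $B_0\le\tau$ such that, for each $t\ge1$,
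$$\mathrm{CVaR}_{\alpha'}(c_t+B_t\mid\mathcal F_{t-1})\le B_{t-1},$$
and the conditional law of $c_t+B_t$ is supported in an interval of length $1$.

A stagewise certificate is the special case $B_t=\tau-\sum_{s\le t}q_s$. Nested CVaR values satisfy the displayed inequality with equality.

**Theorem 2 (Exact Worst Case).** *Fix $\tau>0$. Over all horizons, environments and policies with a branching certificate, the supremum of $\mathrm{CVaR}_\alpha(C_H)$ is*
$$\Phi(\tau)=\min_{z\ge\tau}\Big\{\mathbb E(z-M)^++\frac{\mathbb E(M+\tau-z)^+-\mathbb E(M-z)^+}{\beta}\Big\}.$$
*If $\alpha'\ge\alpha$, then*
$$\Phi(\tau)=\tau+\frac{\alpha}{1-\alpha}\,\mathbb E\min(M,\tau).\tag{3}$$

For $\alpha'=\alpha$, the excess in (3) starts with slope $\alpha$ and levels off at $\frac12$. If the intervals have length $b$, rescaling gives the bound $b\,\Phi(\tau/b)$. Hence static CVaR exceeds nested CVaR by at most half the largest one-step range of the backed-up values.

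The stagewise rule comes exponentially close to this worst case, even with one state and two actions. Put $\varepsilon(\tau)=(\rho e^{\alpha'})^\tau/\alpha'$, and note that $\rho e^{\alpha'}<1$.

**Theorem 3 (Sharpness for the Stagewise Rule).** *Let $0<\tau\le H$ and $h=\tau/H$. Consider one state and two actions: "pay" costs $h$, and "gamble" has an independent Bernoulli$(\rho h)$ cost. Every policy has a stagewise certificate with budget $\tau$, and some policy satisfies*
$$\mathrm{CVaR}_\alpha(C_H)\ \ge\ \Phi(\tau)-\frac1\beta\Big(\frac{\rho\tau^2}{2H}+\varepsilon(\tau)\Big)\ \ge\ \tau+\kappa-\frac1\beta\Big(\frac{\rho\tau^2}{2H}+2\varepsilon(\tau)\Big).$$

Letting $H\to\infty$ and then $\tau\to\infty$ shows that $\kappa$ is the best constant in Theorem 1 for every pair $(\alpha,\alpha')$.

### 3.2 Budgets with Estimated Costs

Let $\mathcal E$ be a finite set of edges, such as state–action pairs. When edge $e_t$ is played, $c_t$ has conditional law $P_{e_t}$ given $\mathcal F_{t-1}$. For each $e$, the planner has seen the first $N_e\ge1$ terms of an i.i.d. sequence from $P_e$. The counts may depend on the data in any way. Let $\hat q_e$ be the empirical CVaR at level $\alpha$, with no margin, and let $L(n)=\ln(2|\mathcal E|n^3/\delta)$ for $\delta\in(0,1)$.

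**Theorem 4 (PAC Safety without Node-Wise Margins).** *With probability at least $1-\delta$, simultaneously for all counts and all policies,*
$$\mathrm{CVaR}_\alpha(C_H)\le\mathrm{CVaR}_\alpha\Big(\sum_{t=1}^H\hat q_{e_t}\Big)+\frac12\Big(1+\sqrt{\frac{\Lambda}{\alpha\beta}}\Big)^2,\qquad \Lambda=\mathrm{CVaR}_\alpha\Big(\sum_{t=1}^H\frac{L(N_{e_t})}{N_{e_t}}\Big).$$
*Here CVaR is taken over a fresh episode, with the data held fixed.*

The theorem gives the following certification rule, which can be attached to any search.

> **Algorithm 1: Budget rule with a root reserve**
>
> **Init:** Choose $\Lambda_0>0$. Set $D\leftarrow\Lambda_0$ and $B\leftarrow\tau-\frac12\big(1+\sqrt{\Lambda_0/(\alpha\beta)}\big)^2$ at the root.
>
> **Search:** Run any selection rule and store the one-step costs.
>
> **Pass down:** Across edge $e$, set $B\leftarrow B-\hat q_e$ and $D\leftarrow D-L(N_e)/N_e$.
>
> **Certify:** Accept a policy if $B,D\ge0$ along every path it can generate.

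With probability at least $1-\delta$, every policy accepted at any time satisfies $\mathrm{CVaR}_\alpha(C_H)\le\tau$. The check needs the possible successors of each edge, but not their probabilities.

With $N$ samples per edge, $\Lambda=HL(N)/N$. For $\epsilon\le1$, a reserve of $\frac12+\epsilon$ therefore suffices with $N=\tilde{\mathcal O}(H/(\alpha\beta\epsilon^2))$. The W-MCTS margin is $\varepsilon_0/(\beta\sqrt N)$ per node, so keeping its total below $\epsilon$ takes $N\ge H^2\varepsilon_0^2/(\beta^2\epsilon^2)$. The next theorem shows that the two parts of our reserve are needed together.

**Theorem 5 (Necessity of the Reserve).** *Let $\alpha'=\alpha\ge\frac34$, $1\le\tau\le H$ and $N\ge\max\{2,H/(32\beta\tau)\}$. There are two environments $\mathcal M_0,\mathcal M_1$, each with one state and two actions, and a policy $\pi$ with the following properties.*

1. *In $\mathcal M_0$, $\pi$ has a stagewise certificate with budget $\tau$.*
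2. *In $\mathcal M_1$, $\pi$ satisfies*
$$\mathrm{CVaR}_\alpha(C_H)\ge\tau+\frac12+\sqrt{\frac{H}{512\,\beta N\tau}}-\frac{\tau^2}{H}-27\Big(\frac56\Big)^\tau .$$
3. *Any test that uses at most $N$ samples per action, and accepts $\pi$ with probability $p$ in $\mathcal M_0$, accepts it with probability at least $p-\frac18$ in $\mathcal M_1$.*
4. *In $\mathcal M_1$, with probability more than $\frac18$, the empirical charges from $N$ samples sum to at most $\tau$ on every path.*

For large $H$, take $\tau=6\ln H$. The two negative terms are then $\mathcal O(\ln^2H/H)$. Thus Theorems 4 and 5 agree in the constant $\frac12$, and up to logarithms in the next term, whenever $H/\beta\le N\le cH^3/(\beta\ln^5H)$ for a small absolute constant $c$.

## 4 Numerical Evaluation

All numbers here are evaluations of formulas at $\alpha=\alpha'=0.9$. No simulation is involved.

**Worst-case risk.** The excess in (3) is already close to $\frac12$ when the budget equals one maximal step cost.

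| Budget $\tau$ | 0.25 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| Exact worst case $\Phi(\tau)$ | 0.4495 | 0.8470 | 1.4812 | 2.4994 | 5.5000 |
| Immediate bound $\tau/(1-\alpha)$ | 2.5 | 5 | 10 | 20 | 50 |

**An explicit violation.** Take $H=25$ and $\tau=5$, the grid-world parameters of [2], in the model of Theorem 3. Paying costs $0.2$, and gambling costs $1$ with probability $0.02$. With probability $0.9/0.98^4$, gamble until the first loss, for at most four steps, and then pay. Otherwise pay throughout. The upper $10\%$ tail consists exactly of the costs $5,5.2,5.4,5.6,5.8$, and its mean is $5.38$. The budget is never overdrawn.

**Statistical reserve.** Take $|\mathcal E|=100$ and $\delta=0.05$, and calibrate the Wasserstein radius by $2|\mathcal E|e^{-2\varepsilon_0^2}=\delta$. For $H=25$ and $N=10^4$, node-wise margins total $5.09$, while Theorem 4 withholds $1.50$ beyond the half step. For $H=1000$ and $N=10^6$, the figures are $20.4$ and $1.02$.

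## 5 Conclusion and Future Work

A CVaR budget passed down a tree certifies the root constraint up to half of the largest step cost, however deep the tree is. An M/D/1 queue gives the exact worst case for branching budgets, and the same inequality replaces node-wise Wasserstein margins by one reserve. These are safety guarantees: a safe policy need not have a certificate, and we make no claim about regret. For the stagewise rule at a fixed budget, we have determined the worst case only up to the exponentially small term in Theorem 3. Closing that gap, and treating unobserved costs, remain open.

## References

[1] L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.

[2] Z. Zhang, A. Ghosh, and T. Lan. Tail-risk-safe Monte Carlo tree search under PAC-level guarantees. arXiv:2508.05441, 2025.

[3] P. Artzner, F. Delbaen, J.-M. Eber, D. Heath, and H. Ku. Coherent multiperiod risk adjusted values and Bellman's principle. *Annals of Operations Research*, 152, 2007.

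[4] D. A. Iancu, M. Petrik, and D. Subramanian. Tight approximations of dynamic risk measures. *Mathematics of Operations Research*, 40, 2015.

[5] J. Lee, G.-H. Kim, P. Poupart, and K.-E. Kim. Monte-Carlo tree search for constrained POMDPs. *NeurIPS*, 2018.

[6] M. Kurečka, V. Nevyhoštěný, P. Novotný, and V. Unčovský. Threshold UCT: Cost-constrained Monte Carlo tree search with Pareto curves. *AAAI*, 2025.

[7] N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74, 2011.

[8] J. L. Hau, E. Delage, M. Ghavamzadeh, and M. Petrik. On dynamic programming decompositions of static risk measures in Markov decision processes. *NeurIPS*, 2023.

[9] Y. Pariente and V. Indelman. Online risk-averse planning in POMDPs using iterated CVaR value function. arXiv:2601.20554, 2026.

[10] Q. Trinh, T. Nguyen, N. Nguyen, and T. Dam. Beyond expected values: Risk-sensitive planning with distributional Monte-Carlo tree search. arXiv:2610.23565, 2026.

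[11] Y. Pariente and V. Indelman. Risk-averse online POMDP planning via CVaR of the immediate cost with performance guarantees. arXiv:2609.35874, 2026.

[12] L. Xin and A. Shapiro. Bounds for nested law invariant coherent risk measures. *Operations Research Letters*, 40, 2012.

[13] A. Pichler and R. Schlotter. Martingale characterizations of risk-averse stochastic optimization problems. arXiv:1802.03639, 2018.

[14] L. E. Dubins and L. J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

[16] D. A. Darling, T. Liggett, and H. M. Taylor. Optimal stopping for partial sums. *Annals of Mathematical Statistics*, 43, 1972.

[17] B. Hajek. A maximal inequality for supermartingales. *Electronic Communications in Probability*, 2014.

[18] Sharp tail bounds for adapted sums in terms of their compensators. arXiv:2612.33035, 2026.

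[19] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26, 2002.

[20] S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[21] K. Fan. Minimax theorems. *PNAS*, 39, 1953.

[22] S. Greenberg and M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters*, 86, 2014.

## A Proof

### A.1 Proof of Theorem 1

The proof uses three lemmas. Derivatives of convex functions are right derivatives.

**Lemma 1 (One-Step Inequality).** *Let $f:[0,\infty)\to\mathbb R$ be convex and nondecreasing, with*
$$f'(y)\ge\rho\,\big(f(y+1)-f(y)\big)\qquad\text{for all }y\ge0.\tag{4}$$
*If $Y\ge0$ is supported in an interval of length $1$ and $\mathrm{CVaR}_{\alpha'}(Y)\le x$, then $\mathbb Ef(Y)\le f(x)$.*

*Proof.* Let $y=\mathrm{VaR}_{\alpha'}(Y)\ge0$ and $J=(Y-y)^+\in[0,1]$. By (1), $y+\mathbb EJ/\rho\le x$. Monotonicity, the chord bound and (4) give
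$$f(Y)\le f(y+J)\le f(y)+J\big(f(y+1)-f(y)\big)\le f(y)+\frac J\rho f'(y).$$
Take expectations. A convex function lies above its tangent, so $\mathbb Ef(Y)\le f(y+\mathbb EJ/\rho)\le f(x)$. ∎

For real $y$ put $G(y)=\mathbb E(y-M)^+=y-\mathbb EM+\mathbb E(M-y)^+$. For $x,z\ge0$ define
$$f_z(x)=\mathbb E(M+x-z)^+-\mathbb E(M-z)^+=x-G(z)+G(z-x).\tag{5}$$

**Lemma 2 (Queueing Potential).**

(a) *$f_z$ is convex and nondecreasing, and $(x-G(z))^+\le f_z(x)\le x$. The left inequality is an equality for $x\ge z$.*

(b) *$f_z$ satisfies (4), with equality for $y<z$.*

(c) *If $y\ge0$, $h>0$ and $y+h\le z$, then $f_z(y+h)\le f_z(y)+hf_z'(y)+\rho h^2/2$.*

*Proof.* The first form in (5) shows that $f_z$ is convex, $f_z(0)=0$, and $f_z'(y)=\Pr(M\ge z-y)\in[0,1]$. The second form gives $f_z(x)\ge x-G(z)$, with equality for $x\ge z$. This proves (a).

Let $U$ be uniform on $[0,1]$ and independent of $M$. Conditionally on $K\ge1$, $M$ has the law of $M+U$. Hence
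$$\Pr(M>w)=\rho\Pr(M+U>w)\qquad(w\ge0).\tag{6}$$
In particular, on $(0,\infty)$ the law of $M$ has a density bounded by $\rho$. Integrating $f_z'$ gives
$$f_z(y+1)-f_z(y)=\Pr(M+U>z-y).$$
For $y<z$, equality in (4) follows from (6). For $y\ge z$, we have $f_z'(y)=1\ge\rho$. This proves (b).

Finally, for $0\le u<h$ the density bound gives $f_z'(y+u)-f_z'(y)\le\rho u$. Integrating over $u$ proves (c). ∎

Set $\psi(z)=G(z)+f_z(\tau)/\beta$, so that $\Phi(\tau)=\min_{z\ge\tau}\psi(z)$. The function $\psi$ is continuous and tends to infinity, so the minimum exists. By (5),
$$\psi(z)=\tau+\frac{\alpha(\tau-G(z))+G(z-\tau)}{\beta}.\tag{7}$$
This is nonincreasing on $[0,\tau]$, so also $\Phi(\tau)=\min_{z\ge0}\psi(z)$. For $z=\tau+w$ with $w\ge0$, the first form in (5) gives
$$\psi(z)=\tau-\mathbb EM+\Big(w+\frac1\beta\mathbb E(M-w)^+\Big)-\frac\alpha\beta\,\mathbb E(M-z)^+ .$$
The bracket has minimum $\mathrm{CVaR}_\alpha(M)$ over $w\ge0$. Therefore
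$$\tau+\kappa-\frac\alpha\beta\,\mathbb E(M-\tau)^+\le\Phi(\tau)\le\tau+\kappa .\tag{8}$$

**Lemma 3 (CVaR Supermartingales).** *Let $V_t\ge0$ be adapted, with $V_0\le\tau$ and $\mathrm{CVaR}_{\alpha'}(V_t\mid\mathcal F_{t-1})\le V_{t-1}$. Suppose the conditional law of each $V_t$ is supported in an interval of length $1$. Then $\mathrm{CVaR}_\alpha(V_H)\le\Phi(\tau)$.*

*Proof.* By Lemma 2, we may apply Lemma 1 to $f_z$ and each conditional law. Thus $f_z(V_t)$ is a supermartingale, and
$$\mathbb E(V_H-G(z))^+\le\mathbb Ef_z(V_H)\le f_z(\tau).$$
Taking $v=G(z)$ in (1) gives $\mathrm{CVaR}_\alpha(V_H)\le\psi(z)$. Now minimize over $z$. ∎

To prove the theorem, put $V_t=H+\sum_{s\le t}(c_s-q_s)$. Since $q_s\le1$, this process is nonnegative, and it satisfies Lemma 3 with $\tau=H$. By (8),
$$\mathrm{CVaR}_\alpha\Big(C_H-\sum_tq_t\Big)\le\kappa .$$
Subadditivity gives the first claim.

Taking $v=0$ in (1) gives $\mathrm{CVaR}_\alpha(M)\le\mathbb EM/\beta$. Equality holds when $\Pr(M=0)=\alpha'\ge\alpha$. Since $(\alpha/\beta)\,\mathbb EM$ is the right side of (2), the proof is complete. ∎

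### A.2 Proof of Theorem 2

**Upper bound.** Apply Lemma 3 to $V_t=C_t+B_t$, and use $C_H\le V_H$.

**Closed form.** For $z>\tau$, (7) gives
$$\beta\psi'(z)=\Pr(M\le z-\tau)-\alpha\Pr(M\le z)\ge\alpha'-\alpha .$$
If $\alpha'\ge\alpha$, the minimum is therefore at $z=\tau$. Since $\tau-G(\tau)=\mathbb E\min(M,\tau)$, this gives (3).

**Lower bound.** We first reduce to one threshold at a time.

**Lemma 4 (Mixing Thresholds).** *Let $\mathcal C$ be a convex set of laws of total costs that have branching certificates with budget $\tau$. Suppose that, for every $z\ge0$,*
$$\sup_{\mathcal C}\mathbb E(C-G(z))^+\ge f_z(\tau)-\eta .$$
*Then $\sup_{\mathcal C}\mathrm{CVaR}_\alpha(C)\ge\Phi(\tau)-\eta/\beta$.*

*Proof.* By the upper bound, $0\le\mathrm{VaR}_\alpha(C)\le\Phi(\tau)$. So in (1) we may restrict $v$ to the compact interval $[0,\Phi(\tau)]$. The objective is convex and continuous in $v$, and affine in the law. Under these conditions, Fan's minimax theorem [21] allows the supremum over $\mathcal C$ and the minimum over $v$ to be exchanged.

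The function $G$ maps $[0,\infty)$ onto itself. At $v=G(z)$, the supremum of the objective is at least $\psi(z)-\eta/\beta\ge\Phi(\tau)-\eta/\beta$. ∎

Fix $h\in(0,1]$. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(\rho h)$ variables, so that $\mathrm{CVaR}_{\alpha'}(\xi_t)=h$. Define
$$W_t=\tau+\sum_{s\le t}(\xi_s-h).$$

**Lemma 5 (Near-Extremal Walk).** *Let $T$ be a bounded stopping time with $W_t\in[h,z)$ for all $t<T$. Then*
$$\mathbb Ef_z(W_T)\ge f_z(\tau)-\tfrac12\rho h^2\,\mathbb ET .$$

*Proof.* Suppose $t<T$ and let $y=W_t-h$. By Lemma 2(b) and (c), the conditional expectation of $f_z(W_{t+1})$ is
$$f_z(y)+\rho h\big(f_z(y+1)-f_z(y)\big)=f_z(y)+hf_z'(y)\ge f_z(W_t)-\tfrac12\rho h^2 .$$
Sum over $t<T$ and take expectations. ∎

Fix $z\ge0$ and an integer $n\ge1$. Let $T$ be the first time $t\ge0$ with $W_t<h$ or $W_t\ge z$, capped at $n$. Consider the following process.

- Up to time $T$, the costs are zero and $B_t=W_t$.
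- Afterwards, $W_T$ is paid in deterministic installments of size at most $1$, each deducted from $B_t$.

Since $0\le W_T\le\max(\tau,z+1)$, a finite horizon suffices. Both kinds of step satisfy Definition 2, and $C_H=W_T$.

Wald's identity gives $0\le\mathbb EW_T=\tau-\alpha'h\,\mathbb ET$, so $\mathbb ET\le\tau/(\alpha'h)$. By Lemma 2(a), the difference $f_z(W_T)-(W_T-G(z))^+$ is zero if $W_T\ge z$, and at most $h$ if $W_T<h$. In the remaining case it is at most $z$, and $T=n$. Lemma 5 and Markov's inequality give
$$\mathbb E(C_H-G(z))^+\ge f_z(\tau)-\frac{\rho h\tau}{2\alpha'}-h-\frac{z\tau}{\alpha'hn}.$$
The error vanishes as $n\to\infty$ and then $h\to0$.

The set of all laws with branching certificates is convex: toss a coin in $\mathcal F_0$ and pad the shorter process with zero-cost steps. Lemma 4 with $\eta=0$ finishes the proof. ∎

### A.3 Proof of Theorem 3

Both actions have charge $h$, so the charges sum to $\tau$ on every path.

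Let $\xi_t$ be the outcome of gambling at step $t$, and define $W_t$ as above. For $z\ge0$, let $T$ be the first time $t\ge0$ with $W_t\ge z$, capped at $H$. The policy $\pi_z$ gambles for $T$ steps and then pays. Its total cost is
$$C_H=\sum_{s\le T}\xi_s+(H-T)h=W_T .$$

If $z\le\tau$, then $C_H=\tau$ and $(C_H-G(z))^+=f_z(\tau)$.

Suppose $z>\tau$. For $t<H$ we have $W_t\ge\tau-th\ge h$, so Lemma 5 applies with $\mathbb ET\le H$. The difference $f_z(W_T)-(W_T-G(z))^+$ vanishes unless $T=H$, so it is always at most $f_z(W_H)$. Here $S=W_H$ is Binomial$(H,\rho h)$. Taking $M$ independent of $S$, (5) gives $\mathbb Ef_z(S)\le\mathbb E(M+S-\tau)^+$. Hence, for every $z\ge0$,
$$\mathbb E_{\pi_z}(C_H-G(z))^+\ge f_z(\tau)-\frac{\rho\tau^2}{2H}-\mathbb E(M+S-\tau)^+ .\tag{9}$$

Let $\lambda=\ln(1/\rho)\ge\alpha'+\alpha'^2/2$. Since $\rho(e^\lambda-1)=\alpha'$,
$$\mathbb Ee^{\lambda(S-\tau)}\le(\rho e^{\alpha'})^\tau,\qquad \mathbb Ee^{\lambda M}=\frac{\alpha'}{1-\alpha'/\lambda}.$$
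The inequality $x^+\le e^{\lambda x}/(e\lambda)$ now gives
$$\mathbb E(M+S-\tau)^+\le\frac{\alpha'}{e(\lambda-\alpha')}(\rho e^{\alpha'})^\tau\le\varepsilon(\tau).\tag{10}$$

Apply Lemma 4 to the mixtures of the policies $\pi_z$, using (9) and (10). There are finitely many distinct $\pi_z$, and CVaR is continuous in the mixture weights, so the supremum is attained. This proves the first inequality. The second follows from (8), because (10) implies $\mathbb E(M-\tau)^+\le\varepsilon(\tau)$. ∎

### A.4 Proof of Theorem 4

**Lemma 6 (Relative Tail Bound).** *Let $\hat P_{e,n}$ be the empirical law of the first $n$ samples of edge $e$. With probability at least $1-\delta$, for all $e$, $n$, $x$ and $s>0$,*
$$(1-s)\,P_e(c>x)\le\hat P_{e,n}(c>x)+\frac{L(n)}{2sn}.$$

*Proof.* Fix $e$ and $n$, and write $L=L(n)$. By the quantile transform, we may generate the samples from independent uniform variables $Y_i$, so that sample $i$ exceeds $x$ exactly when $Y_i<P_e(c>x)$. Let $R(u)=\#\{i\le n:Y_i<u\}$ and $\varphi(u)=u-\sqrt{2uL/n}$.

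For $0\le k<n$, let $u_k$ be the positive solution of $\varphi(u)=k/n$. If $u_k\le1$, the Chernoff bound gives
$$\Pr\big(R(u_k)\le k\big)\le\exp\Big(-\frac{(nu_k-k)^2}{2nu_k}\Big)=e^{-L}.$$
Summed over $k$, $n$ and $e$, these probabilities total at most $\sum_n\delta/(2n^2)\le\delta$.

Suppose none of these events occurs. Take $u\in[0,1]$ and $k=R(u)$. If $k<n$, monotonicity of $R$ forces $u<u_k$. Since $\varphi$ is convex and $\varphi(0)=0$, we get $\varphi(u)\le k/n$. The same inequality is trivial if $k=n$. Finally, use $\sqrt{2uL/n}\le su+L/(2sn)$ with $u=P_e(c>x)$. ∎

Work on this event, and fix the counts and a policy. For $s\in(0,\alpha)$, choose the local level by
$$\rho=\frac{\beta}{1-s},\qquad\text{that is,}\qquad\alpha'=\frac{\alpha-s}{1-s}.$$
This level appears only in the analysis. Let $\hat v\in[0,1]$ be the empirical $\mathrm{VaR}_\alpha$ of edge $e$. By (1) and Lemma 6,
$$\mathrm{CVaR}_{\alpha'}(P_e)\le\hat v+\frac{1-s}{\beta}\int_{\hat v}^1P_e(c>x)\,dx\le\hat q_e+\frac{L(N_e)}{2s\beta N_e}.$$
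For this level, (2) reads $\kappa\le\alpha/(2(\alpha-s))$. Theorem 1, with monotonicity and subadditivity, gives
$$\mathrm{CVaR}_\alpha(C_H)\le\mathrm{CVaR}_\alpha\Big(\sum_t\hat q_{e_t}\Big)+\frac{\Lambda}{2s\beta}+\frac{\alpha}{2(\alpha-s)} .$$
Lemma 6 holds for all $s$ at once, so $s$ may depend on the data and the policy. Let $d=\sqrt{\Lambda/(\alpha\beta)}$ and $s=\alpha d/(1+d)$. The last two terms become $d(1+d)/2$ and $(1+d)/2$, which sum to $(1+d)^2/2$. ∎

### A.5 Proof of Theorem 5

Let $h=\tau/H$ and $s=\sqrt{H/(128\beta N\tau)}\le\frac12$. In both environments, paying costs $h$. Gambling has a Bernoulli cost with mean $p_0=\beta h$ in $\mathcal M_0$ and mean $p_1=\beta h/(1-s)$ in $\mathcal M_1$.

**Part 1.** In $\mathcal M_0$, both actions have $\mathrm{CVaR}_\alpha$ equal to $h$. So every policy is certified.

**Part 2.** The environment $\mathcal M_1$ is that of Theorem 3 for the auxiliary local level $1-\rho$, where $\rho=\beta/(1-s)\le2\beta\le\frac12$. Define $M$, $\kappa$ and $\varepsilon$ with this $\rho$, and let $\pi$ be the policy that Theorem 3 provides.

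The event $A=\{K\ge1,\ U_1\ge s\}$ has probability $\rho(1-s)=\beta$, and $\mathbb E[M\mid A]=(1+s)/2+\mathbb EM$. Hence $\kappa\ge\frac12+\frac s2$.

For the error terms, $\rho\tau^2/(2\beta H)\le\tau^2/H$. Also $\rho e^{1-\rho}\le\min\{2e\beta,\sqrt e/2\}$, so
$$\frac{2\varepsilon(\tau)}{\beta}\le8e\Big(\frac{\sqrt e}{2}\Big)^{\tau-1}\le27\Big(\frac56\Big)^\tau .$$
Substituting into Theorem 3 proves Part 2.

**Part 3.** Samples of the paying action carry no information. For the $N$ gambling samples, bounding relative entropy by the $\chi^2$ divergence gives
$$N\,\mathrm{KL}(p_0\,\|\,p_1)\le\frac{N(p_1-p_0)^2}{p_1(1-p_1)}=\frac{Ns^2p_1}{1-p_1}\le4Ns^2\beta h=\frac1{32}.$$
By Pinsker's inequality, the two sample laws are within $\frac18$ in total variation.

**Part 4.** If at most $Np_0$ gambling samples equal $1$, both empirical charges are at most $h$. Greenberg and Mohri [22] prove that a Binomial$(N,p)$ variable with $p>1/N$ is at least its mean with probability more than $\frac14$. Apply this to the number of zeros in $\mathcal M_0$, where $p=1-p_0\ge\frac34>1/N$. The event thus has probability more than $\frac14$ in $\mathcal M_0$. By Part 3, it has probability more than $\frac18$ in $\mathcal M_1$. ∎
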